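\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{corollary}{\underline{\bf Corollary}}
\newtheorem{proposition}{\underline{\bf Proposition}}
\newtheorem{lemma}{\underline{\bf Lemma}}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{^{\rm T}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat{\vartheta}}
\newcommand{\pf}[1]{\medskip\noindent\underline{#1}:}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf The uniform law of a vote among quantile regressions}

\bigskip
{\Large\bf Abstract}
\end{center}

Quantile regressions at the levels $k/(K+1)$, $k=1,\ldots,K$, are fitted to the same $n$ observations and vote on the sign of a coefficient. This article asks how many votes an irrelevant predictor collects. The answer is governed by the uniform distribution on $\{0,\ldots,K\}$. (a) If the predictor is Gaussian given the others, it receives $K$ positive votes with probability at most $1/(K+1)+Cq/n$, where $q$ is the size of the fitted model and $C$ is universal. The response and the other predictors are arbitrary, and a corresponding bound holds for every vote threshold. (b) In a linear model with any continuous error distribution, the unpenalized count is uniform, with relative error $O\{(Kh\log^3n)^{1/4}\}$ in every tail probability, where $h$ is the largest leverage. Thus the nine decile slopes span an asymptotically exact $80\%$ confidence interval, even if the errors have no density. (c) An exactly solvable design shows that both terms in (a) are needed and that the range of $K$ in (b) is optimal up to the logarithm.

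\medskip\noindent
\underline{\bf Short title}: The uniform law of a vote

\section{Introduction}

Let $Y$ be a vector of $n$ responses, let $x\in\mathbb R^n$ be a predictor of interest, and let $W=(W_1,\ldots,W_n)\T$ be an $n\times p$ matrix of further predictors whose first column is the intercept. Write
\begin{equation}\label{model}
Y=\vt x+e .
\end{equation}
In a linear model $e=Wa^*+\varepsilon$, but we shall also allow $e$ to be arbitrary. Put $M=K+1$, $\tau_k=k/M$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For $k=1,\ldots,K$ let $(\hvt_k,\widehat a_k)$ be any minimizer over $(t,a)$ of
\begin{equation}\label{fit}
\textstyle\sum_{i=1}^n\rho_{\tau_k}(Y_i-tx_i-W_i\T a)+\lambda_{k0}|t|+\sum_{j=1}^p\lambda_{kj}|a_j|,
\end{equation}
where the weights are nonnegative and the intercept is unpenalized.

Dai, M\"uller and Carroll (2020) use these fits twice. They keep a predictor if at least $\alpha$ of the penalized fits give it a nonzero coefficient, and they then average the unpenalized fits on the retained predictors. They report fewer false discoveries than with a single loss function. In their asymptotic theory, however, every predictor eventually receives either $0$ or $K$ votes, so the theory gives no meaning to $\alpha$. Since all the voters see the same data, it is not clear how much evidence their agreement provides. We therefore ask for the distribution of
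\[
\textstyle N^+=\sum_{k=1}^KI(\hvt_k>\vt)\quad\hbox{and}\quad N^-=\sum_{k=1}^KI(\hvt_k<\vt).
\]
For $\vt=0$ these are the positive and negative votes for an irrelevant predictor. Dai et al.\ count $N^++N^-$. We keep the signs apart because, without a penalty, that sum is typically $K$ whether or not the predictor matters.

Existing calibrations of votes rely on dividing the data. This is true of stability selection (Meinshausen and B\"uhlmann, 2010) and of the signed vote across machines of Chang et al.\ (2026). It is also true of the intervals that Hartigan (1969) and Kuchibhotla et al.\ (2024) form from ordered estimates. The closest relative of $N^+$ is Galton's rank order statistic, which counts how many order statistics of one sample exceed their counterparts in another of the same size. Its null distribution is uniform (Hodges, 1955), an instance of the uniform laws of Chung and Feller (1949) and Sparre Andersen (1953); see del Barrio et al.\ (2022) for the current theory. That setting corresponds to a binary $x$ with no other predictors.

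For fixed $K$ and $p$ and a positive error density, the unpenalized differences $\hvt_k-\vt$ behave like positive multiples of a Brownian bridge at $\tau_1,\ldots,\tau_K$ (Koenker and Bassett, 1978). Signs ignore the multiples, so Sparre Andersen's theorem gives a uniform limit for $N^+$. We have not seen this consequence recorded, and it is our starting point. It does not suffice for selection, where small error probabilities require many voters. One must then evaluate probabilities of order $1/K$ with small \emph{relative} error, at levels that approach $0$ and $1$, in models of growing size. Gaussian approximations for regression quantiles and rank scores are available in fixed dimension (Gutenbrunner et al., 1993; Portnoy, 2012) and, at levels bounded away from $0$ and $1$, in growing dimension (Bradic and Kolar, 2017; Belloni et al., 2019). They assume a smooth error density and do not provide such relative errors.

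We prove two finite sample results. The first bounds the vote by the uniform law without any model for $e$. The reason is that crossing of the fitted quantiles can only lower the covariances between the voters' scores. The second shows that the uniform law is accurate in both directions for independent, identically distributed errors. It rests on an approximation of regression rank scores that holds for every continuous error distribution and every design with small leverages.

Section 2 states these results and applies them to the choice of $\alpha$ and to confidence intervals. Section 3 solves an example that establishes their sharpness. Section 4 discusses limitations, and the Appendix contains the proofs.

\section{The distribution of the number of votes}

Throughout, $n\geq3$, $r$ is a vector of ones, and $U$ is uniformly distributed on $\{0,\ldots,K\}$. The letters $c$ and $C$ stand for positive constants that may change from line to line and are universal unless stated otherwise. Let $\Pi$ be the orthogonal projection on the column space $\mathcal L$ of $W$, and let $h=\max_i\Pi_{ii}$. Since $r\in\mathcal L$, we have $h\geq1/n$. The $k$th \emph{reduced fit} is a minimizer of (\ref{fit}) over $a$ with $t$ held at $\vt$. It involves $e$ and $W$ but not $x$.

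Theorem \ref{t1} uses the first two of the following assumptions and Theorem \ref{t2} the last two.

\begin{assumption}\label{a1}
The vector $e$, the matrix $W$ and the weights $\lambda_{kj}$, $j\geq1$, are fixed. The predictor is $x=W\gamma+\sigma Z$, where $\sigma>0$, $Z\sim N(0,I_n)$, and $\gamma_j=0$ for every column that is penalized in some fit. Either $\vt=0$ or $\lambda_{k0}=0$ for all $k$.
\end{assumption}

\begin{assumption}\label{a2}
For some $q\geq1$, each reduced fit either has at most $q$ zero residuals, or is unpenalized with $\mathrm{rank}(W)\leq q$.
\end{assumption}

\begin{assumption}\label{a3}
All penalty weights are zero, $W$ is fixed, and $e=Wa^*+\varepsilon$, where $\varepsilon_1,\ldots,\varepsilon_n$ are independent with a common continuous distribution function $F$.
\end{assumption}

\begin{assumption}\label{a4}
The predictor is $x=W\gamma+\sigma Z$, where $\sigma>0$ and $Z$ is independent of $\varepsilon$. The $Z_i$ are independent, with $E(Z_i)=0$, $\var(Z_i)\geq1$ and $E\exp(Z_i^2/\kappa^2)\leq2$ for some $\kappa$.
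\end{assumption}

Random $e$ and $W$ are covered by conditioning, and $\gamma$ and $\sigma$ need not be known. As in Cand\`es et al.\ (2018), Assumption \ref{a1} models the predictor instead of the response. It allows nonlinearity, heteroscedasticity, dependence and outliers in $e$. Without penalties it covers every Gaussian design. If all slopes are penalized, it covers a noise variable that is independent of the other predictors; the weight $\lambda_{k0}$ on that variable may depend on the data in any way. In Assumption \ref{a2}, $q$ is the size of the fitted model, and $p$ may exceed $n$. Indeed, if $e$ has independent continuous components, then almost surely no fit has more zero residuals than nonzero coefficients. Assumption \ref{a3} requires neither moments nor a density. Assumption \ref{a4} makes the mean of $x$ linear in $W$ and includes randomized binary treatments.

Our first theorem says that an irrelevant predictor can hardly attract more agreement than it would under the uniform law, whatever the response.

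\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, every nonnegative, nondecreasing, convex function $\varphi$ on $\{0,\ldots,K\}$ satisfies
\begin{equation}\label{convex}
E\varphi(N^+)\leq(1+CMq/n)\,E\varphi(U).
\end{equation}
In particular, for $m=0,\ldots,K$,
\begin{equation}\label{tail}
\pr(N^+\geq K-m)\leq(2m+1)\Big(\frac1{K+1}+\frac{Cq}n\Big).
\end{equation}
The same bounds hold for $N^-$.
\end{theorem}

The uniform law would give $(m+1)/(K+1)$ in (\ref{tail}). The loss of a factor below two is familiar from $p$-values that are bounded in convex order (Meng, 1994), and it vanishes for a unanimous vote. It also vanishes when $\alpha$ is chosen by the rule of Benjamini and Yekutieli (2001), as follows.

Suppose that $(Y_i,X_i)$, $i=1,\ldots,n$, are independent copies of a pair in which $X_i\in\mathbb R^p$ is normal with a nonsingular covariance matrix. Call predictor $j$ irrelevant if it is conditionally independent of the response given the other predictors. Fit the $K$ unpenalized quantile regressions with an intercept, and let $\widehat{\mathcal Q}(\alpha)$ contain the predictors that have at least $\alpha$ positive or at least $\alpha$ negative estimates. For $\delta\in(0,1)$ and $H_M=\sum_{i=1}^M1/i$, put
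\[
\widehat\alpha=\min\{1\leq\alpha\leq K:\ 2pH_M(1-\alpha/M)\leq\delta\,|\widehat{\mathcal Q}(\alpha)|\}.
\]
Nothing is selected if no such $\alpha$ exists.

\begin{corollary}\label{c1}
For every conditional distribution of the response, the expected proportion of irrelevant predictors in $\widehat{\mathcal Q}(\widehat\alpha)$ is at most $\delta(1+CMp/n)$.
\end{corollary}

We next turn to the linear model, where the uniform law is also a lower bound and $x$ need not be Gaussian.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a3} and \ref{a4} hold, and let $\Delta=(Mh\log^3n)^{1/4}$. There are constants $c$ and $C$, depending only on $\kappa$, such that $\Delta\leq c$ implies
\[
\max_{1\leq\alpha\leq K}\Big|\frac{\pr(N^+\geq\alpha)}{1-\alpha/M}-1\Big|\leq C\Delta ,
\]
and likewise for $N^-$. Consequently the ordered estimates $\hvt_{(1)}\leq\cdots\leq\hvt_{(K)}$ satisfy, for $1\leq m\leq M/2$,
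\begin{equation}\label{interval}
\Big|\,\pr\big\{\vt\notin[\hvt_{(m)},\hvt_{(M-m)}]\big\}-\frac{2m}{M}\Big|\leq C\Delta\,\frac{2m}{M}.
\end{equation}
\end{theorem}

The threshold $\alpha$ thus corresponds to the one-sided significance level $1-\alpha/(K+1)$. The range of the estimates has asymptotic coverage $80\%$ for $K=9$, the value used by Dai et al., and $95\%$ for $K=39$. No standard error, density estimate or resampling is involved. If $W$ has rank $q$ and $h=O(q/n)$, it suffices that $Kq\log^3n=o(n)$. The bound is uniform in $F$, so it includes errors with gaps in their support and singular laws such as Cantor's. After consistent selection, the refitted estimates agree with those for the true model with probability tending to one, and the limiting coverage is unchanged.

For regular errors the vote also has power at the usual scale. Let $\mathbb B$ denote a standard Brownian bridge and put $\beta_k=F^{-1}(\tau_k)$.

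\begin{proposition}\label{p1}
Suppose Assumptions \ref{a3} and \ref{a4} hold, $K$ is fixed and $h\log n\to0$. Let the $Z_i$ have a fixed common law with variance one, and let $F$ be fixed, with an absolutely continuous density $f$ of finite Fisher information. Then, for every real $y$,
\[
\textstyle\sum_{k=1}^KI\{\hvt_k>\vt-y/(\sigma n^{1/2})\}\stackrel d\longrightarrow\sum_{k=1}^KI\{\mathbb B(\tau_k)+yf(\beta_k)>0\}.
\]
If all $f(\beta_k)>0$, the intervals in (\ref{interval}) have length $O_p(\sigma^{-1}n^{-1/2})$.
\end{proposition}

\section{An example}

Both theorems deteriorate when the number of voters reaches $n/q$. An analysis of covariance shows that this is unavoidable. Divide the observations into $q$ groups of equal size $n_0=n/q\geq2$, and let $\mathcal L$ be spanned by the group indicators, so that $h=q/n$. The vote can then be evaluated exactly.

\begin{theorem}\label{t3}
For this design, suppose Assumption \ref{a3} holds and $x=W\gamma+\sigma Z$, where $\sigma>0$ and $Z$ has independent continuous components and is independent of $\varepsilon$.
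\begin{enumerate}
\item[(i)] If $M$ divides $n_0$, then $N^+$ is exactly uniform on $\{0,\ldots,K\}$.
\item[(ii)] For every $K$ we have $\pr(N^+=K)\geq q/n$, with equality if $n_0$ divides $M$.
\end{enumerate}
\end{theorem}

With standard normal $Z$ the example satisfies Assumptions \ref{a3} and \ref{a4} and, conditionally on $\varepsilon$, Assumptions \ref{a1} and \ref{a2}. Part (i) shows that the leading constant $1$ in (\ref{convex}) cannot be lowered. Part (ii) shows that the term $q/n$ in (\ref{tail}) has the right order. The uniform law is exact at $Mh=1$, whereas at $Mh=2$ unanimity is twice as likely as that law predicts. Hence the condition on $K$ in Theorem \ref{t2} can be weakened by at most a logarithmic factor. In this design, refining the grid beyond the spacing $q/n$ adds nothing to the evidence of a unanimous vote.

\section{Conclusion and discussion}

Agreement among quantile regressions on the same data can be calibrated. The chance of a false unanimous vote of a given sign is about $1/(K+1)$, far above the value $2^{-K}$ for independent voters, and it can stop decreasing at $q/n$. This calibration is accurate for every continuous error law, and for a Gaussian predictor it remains an upper bound when the regression model is wrong.

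The results have limits. The constants are not evaluated, so we make no claim about accuracy at a particular sample size. Nor do we claim that the intervals are the shortest possible. Corollary \ref{c1} can report $s$ predictors only if $M/H_M\geq2p/(\delta s)$, so it suits moderate $p$. Theorem \ref{t1} excludes correlation between $x$ and penalized predictors, because shrinkage may then bias all voters in the same direction. It also excludes weights $\lambda_{kj}$, $j\geq1$, that are tuned using $x$. We do not know whether $2m+1$ in (\ref{tail}) can be replaced by $m+1$ for small $m/K$, or whether Theorem \ref{t1} extends to non-Gaussian predictors.

\section*{Appendix}

We begin with three lemmas. The optimality conditions for the $k$th reduced fit $a^0$ provide a vector $b_k\in[0,1]^n$ with $b_{ki}=1$ at negative residuals, $b_{ki}=0$ at positive residuals, and
\begin{equation}\label{kkt}
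\{W\T(\tau_kr-b_k)\}_j\in\lambda_{kj}\,\partial|a_j^0|\qquad(j=1,\ldots,p).
\end{equation}
In particular $r\T b_k=n\tau_k$. Without penalties, $r-b_k$ is the vector of regression rank scores, whose link with the estimates is standard linear programming duality; see Gutenbrunner et al.\ (1993). We choose $b_k$ without reference to $Z$ and put
\[
S_k=Z\T(\tau_kr-b_k).
\]
In the setting of each theorem, (\ref{kkt}) gives $x\T(\tau_kr-b_k)=\sigma S_k$.

\begin{lemma}\label{l1}
(i) We have $(\hvt_k-\vt)S_k\geq0$. (ii) Under Assumption \ref{a2}, $b_k$ can be chosen with at most $q$ components in $(0,1)$. (iii) Under Assumption \ref{a3}, almost surely $b_k$ is unique, and $\hvt_k-\vt$ has the sign of $S_k$ whenever $S_k\neq0$.
\end{lemma}

\pf{Proof} Let $Q(t,a)$ be the objective (\ref{fit}) without the term $\lambda_{k0}|t|$. By (\ref{kkt}), $(-\sigma S_k,0)$ is a subgradient of $Q$ at $(\vt,a^0)$. Since $\lambda_{k0}|\vt|=0$,
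\[
Q(\vt,a^0)\geq Q(\hvt_k,\widehat a_k)\geq Q(\vt,a^0)-\sigma S_k(\hvt_k-\vt).
\]
This proves (i).

Components in $(0,1)$ occur only at zero residuals, which settles the first case of Assumption \ref{a2}. In the second case take an extreme point of the polytope of admissible $b_k$. The rows of $W$ at its fractional components are linearly independent, since otherwise it could be perturbed in two opposite directions. This proves (ii).

For (iii), if the rows of $W$ in an index set $J$ are linearly dependent, then $\varepsilon_J$ lies in the column space of $W_J$ with probability zero. So the rows at zero residuals are almost surely independent, and $W\T b_k=\tau_kW\T r$ determines $b_k$. The same vector serves for every reduced fit, because dual solutions are complementary to all primal solutions. If $\hvt_k=\vt$, the optimality conditions for (\ref{fit}) therefore hold with this $b_k$, and the condition for $t$ gives $S_k=0$. Now use (i). \hfill$\Box$

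\medskip
We use the following form of the classical \emph{cycle lemma}. Let $T_0=0,T_1,\ldots,T_K$ be almost surely distinct, with indices read modulo $M$. If the law of $(T_{j+k}-T_j)_{k=1}^K$ does not depend on $j$, then $\#\{k:T_k>0\}$ is distributed as $U$. Indeed, the $M$ numbers $\#\{k:T_k>T_j\}$ are identically distributed and form a permutation of $0,\ldots,K$. The invariance holds for partial sums of exchangeable variables with total zero. It also holds for a centered Gaussian vector if $\var(T_k-T_l)$ depends only on $k-l$ modulo $M$.

Let $B\sim N(0,\Gamma)$ in $\mathbb R^K$, where $\Gamma_{kl}=\min(k,l)-kl/M$. This is a standard Gaussian random walk conditioned to return to zero at time $M$. The matrix $\Gamma^{-1}$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Put $k_*=\min(k,M-k)$, so that $k_*/2\leq\Gamma_{kk}\leq k_*$, and define
\[
g_k=\Gamma_{kk}^{1/4},\qquad D(w)=\#\{k:w_k\leq0\},\qquad\pi_m(y)=\pr\{D(B+yg)\leq m\}.
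\]
The cycle lemma gives $\pi_m(0)=(m+1)/M$ for $m=0,\ldots,K$. The next lemma moves the boundary by a change of measure, a standard device for persistence probabilities (Aurzada and Dereich, 2013). We need it with constants that depend on neither $m$ nor $M$.

\begin{lemma}\label{l2}
We have $\pi_m(y)\leq Ce^{Cy^2}\pi_m(0)$ for all $y$, and $|\pi_m(y)/\pi_m(0)-1|\leq C|y|$ for $|y|\leq1$.
\end{lemma}

\pf{Proof} Let $G_j$ be an unconditioned standard Gaussian random walk and put $\mu=(m+1)^{1/2}$. We first show that, for $L\geq1$ and real $z$,
\begin{equation}\label{walk}
\pr[\#\{1\leq j\leq L:z+G_j\leq0\}\leq m]\leq C(|z|+\mu)L^{-1/2}.
\end{equation}
For $z=0$ the count equals $i$ with probability $u_iu_{L-i}$, where $u_i=4^{-i}\binom{2i}{i}\leq(i+1)^{-1/2}$ (Feller, 1971, Section XII.8). Summation gives (\ref{walk}) if $m\leq L/2$, and otherwise it is trivial. The case $z<0$ follows by monotonicity. For $z>0$, put $\lceil z^2\rceil$ independent steps in front of the walk. Their sum exceeds $z$ with probability at least $c$. If it does, and the event in (\ref{walk}) occurs, the longer walk has at most $m+\lceil z^2\rceil$ nonpositive values. The case $z=0$ then gives (\ref{walk}).

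Next let $A_j$ be the event that at most $m$ of $G_1,\ldots,G_j$ are nonpositive, and let $w_j=E[\{\cosh(zG_j)-1\};A_j]$. Since $A_{j+1}\subset A_j$,
\[
w_{j+1}\leq e^{z^2/2}w_j+(e^{z^2/2}-1)\pr(A_j),\qquad w_0=0.
\]
With (\ref{walk}) this yields $w_k\leq Cz^2e^{kz^2/2}\mu k^{1/2}$. Take $z=tk^{-1/2}$ with $t\geq0$. Combining the result with the unconditional bound $2e^{t^2/2}$, we obtain
\begin{equation}\label{tilt}
E\{\exp(t|G_k|k^{-1/2});A_k\}\leq Ce^{t^2}\min(1,\mu k^{-1/2}).
\end{equation}

We now show that, for all $k$ and $t\geq0$,
\begin{equation}\label{bridge}
E\{\exp(tB_kk_*^{-1/2});D(B)\leq m\}\leq Ce^{Ct^2}\mu^2/M.
\end{equation}
This is trivial for $M<6$. Otherwise assume $k\leq M/2$, by time reversal, and let $L=\lfloor M/6\rfloor$. The first $k+L$ and the last $L$ increments of $B$ have a joint density that is at most $\{M/(M-k-2L)\}^{1/2}\leq6^{1/2}$ times the standard normal density. If $D(B)\leq m$, each of the index ranges $[1,k]$, $[k+1,k+L]$ and $[M-L,M-1]$ contains at most $m$ nonpositive values. Apply (\ref{walk}) to the second range given $G_k$, and to the third range read backwards from zero. The left side of (\ref{bridge}) is then at most
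\[
\frac{C\mu}{M}E\{e^{tG_kk^{-1/2}}(|G_k|+\mu);A_k\}\leq\frac{C\mu}{M}(k^{1/2}+\mu)E\{e^{(t+1)|G_k|k^{-1/2}};A_k\},
\]
and (\ref{tilt}) gives (\ref{bridge}).

Finally let $\omega=\Gamma^{-1}g$, so that $\omega_k=2g_k-g_{k-1}-g_{k+1}$ with $g_0=g_M=0$. The function $\{u(M-u)/M\}^{1/4}$ is concave on $(0,M)$, and its second derivative is at most $C\{u(M-u)/M\}^{-7/4}$ in absolute value. Also $\omega_k\leq2$ if $k_*=1$. Hence $0\leq\omega_k\leq Ck_*^{-7/4}$, and $\Omega=\sum_k\omega_kk_*^{1/2}$ satisfies $0<g\T\omega\leq\Omega\leq C$. The ratio of the two normal densities gives
\[
\pi_m(y)/\pi_m(0)=\exp(-y^2g\T\omega/2)\Psi(y),\qquad\Psi(y)=E\{\exp(y\omega\T B)\mid D(B)\leq m\}.
\]
For $y\geq0$, Jensen's inequality with weights $\omega_kk_*^{1/2}/\Omega$ and (\ref{bridge}) with $t=y\Omega$ give $\Psi(y)\leq Ce^{Cy^2}$. For $y<0$ the same bound follows from $\pi_m(y)\leq\pi_m(0)$. This proves the first claim. The convex function $\Psi$ is bounded by $C$ on $[-2,2]$, so it has Lipschitz constant $C$ on $[-1,1]$. Since $\Psi(0)=1$, the second claim follows. \hfill$\Box$

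\begin{lemma}\label{l3}
There is a universal $\eta_0\in(0,1/24]$ with the following property. Let $0<\eta\leq\eta_0$ and let $S$ be a centered Gaussian vector with $\var(S_k)\geq\Gamma_{kk}-\eta$ and $\cov(S_k,S_l)\leq\Gamma_{kl}+\eta$ for $k\neq l$. Then $E\varphi\{K-D(S)\}\leq(1+C\eta)E\varphi(U)$ for every $\varphi$ as in Theorem \ref{t1}.
\end{lemma}

\pf{Proof} Assume $\varphi\not\equiv0$ and put $\Phi(w)=\varphi\{K-D(w)\}$. Since $\Gamma^{-1}\leq4I$ and $r\T\Gamma^{-1}r=2$, the matrix $\Sigma=\Gamma-2\eta(I+rr\T)$ satisfies $\Sigma\geq(1-12\eta)\Gamma\geq\Gamma/2$ in the semidefinite order. Thus $\nu=r\T\Sigma^{-1}r\leq4$. Let $T\sim N(0,\Sigma)$, let $\zeta$ be an independent standard normal variable, and define
\[
\Xi(s)=E\Phi(T+s^{1/2}\zeta r).
\]
With $T_0=0$, all $0\leq k<l\leq K$ satisfy $\var(T_k-T_l)=(l-k)(M-l+k)/M-4\eta$. The cycle lemma therefore gives $\Xi(0)=E\varphi(U)$.

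We use the following extension of Slepian's inequality (M\"uller, 2001). If two centered Gaussian vectors have equal variances and the second has larger covariances, then the second gives a larger expectation to every bounded supermodular function. The function $\Phi$ is supermodular, being a convex function of a sum of nondecreasing functions of single coordinates. Scaling each $S_k$ down to variance $\Gamma_{kk}-\eta$ preserves $\Phi(S)$ and the positive upper bounds on the covariances. The vector $T+(3\eta)^{1/2}\zeta r$ has variances $\Gamma_{kk}-\eta$ and covariances $\Gamma_{kl}+\eta$. Hence
\begin{equation}\label{slepian}
E\Phi(S)\leq\Xi(3\eta).
\end{equation}

Let $V\sim N\{0,2\eta(I+rr\T)\}$ be independent of $T$, so that $T+V$ is distributed as $B$. For small $\eta_0$,
\[
\textstyle\pr(V_k\geq-g_k\hbox{ for all }k)\geq1-\sum_k\exp\{-g_k^2/(8\eta)\}\geq1/2.
\]
As $\Phi$ is nonnegative and nondecreasing and $g_k\geq1/2$, every real $y$ satisfies
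\[
E\Phi(T+yr)\leq2E\Phi\{B+(1+2|y|)g\}\leq Ce^{Cy^2}\Xi(0).
\]
The last step applies Lemma \ref{l2} after writing $\Phi$ as a nonnegative combination of the indicators $I(D\leq m)$. Integrating over $y=s_0^{1/2}\zeta$ shows that $\Xi(s_0)\leq C\Xi(0)$ for a small universal $s_0>0$. Decrease $\eta_0$ so that $3\eta_0\leq s_0$.

With $\chi(s)=s/\{2(1+s\nu)\}$, the ratio of the $N(0,\Sigma+srr\T)$ and $N(0,\Sigma)$ densities gives
\[
\Xi(s)=(1+s\nu)^{-1/2}E[\Phi(T)\exp\{\chi(s)(r\T\Sigma^{-1}T)^2\}].
\]
The ratio $\varrho=\chi(3\eta)/\chi(s_0)$ is at most $\min(1,C\eta)$. Jensen's inequality under the probability measure with density $\Phi(T)/\Xi(0)$ yields
\[
\Xi(3\eta)/\Xi(0)\leq\{(1+s_0\nu)^{1/2}\,\Xi(s_0)/\Xi(0)\}^{\varrho}\leq1+C\eta.
\]
Together with (\ref{slepian}) this proves the lemma. \hfill$\Box$

\pf{Proof of Theorem \ref{t1}} By Lemma \ref{l1}(i), $N^+\leq\#\{k:S_k\geq0\}$. The vector $S=(S_1,\ldots,S_K)\T$ is centered Gaussian. Since $b_k\in[0,1]^n$ and $r\T b_k=n\tau_k$, Lemma \ref{l1}(ii) gives
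\begin{align}
\cov(S_k,S_l)&=b_k\T b_l-n\tau_k\tau_l\leq n\{\min(\tau_k,\tau_l)-\tau_k\tau_l\},\label{cov}\\
\var(S_k)&=\textstyle n\tau_k(1-\tau_k)-\sum_ib_{ki}(1-b_{ki})\geq n\tau_k(1-\tau_k)-q/4.\label{var}
\end{align}
If $Mq/n\leq\eta_0$, Lemma \ref{l3} applies to $(M/n)^{1/2}S$ with $\eta=Mq/n$. Each $S_k$ is almost surely nonzero, so (\ref{convex}) follows.

The function $\varphi_m(i)=(i-K+2m+1)_+/(m+1)$ satisfies
\begin{equation}\label{phim}
\varphi_m(i)\geq I(i\geq K-m),\qquad E\varphi_m(U)\leq(2m+1)/M.
\end{equation}
Hence (\ref{convex}) implies (\ref{tail}).

It remains to prove (\ref{convex}) when $Mq/n>\eta_0$. Put $M'=\lfloor\eta_0^2n/(4q)\rfloor$, so that $M'/M\leq\eta_0/4$. If $M'<2$, then $q/n\geq c$, and (\ref{convex}) follows from $\varphi(K)\leq ME\varphi(U)$. Otherwise keep only the distinct voters $k_j=\lceil jM/M'\rceil$, $j=1,\ldots,M'-1$, for which $|\tau_{k_j}-j/M'|\leq1/M$. Since $2M'/M+M'q/(4n)\leq\eta_0$, (\ref{cov}) and (\ref{var}) show that the variables $(M'/n)^{1/2}S_{k_j}$ satisfy the conditions of Lemma \ref{l3} with $M'$ in place of $M$ and $\eta=\eta_0$. If $N^+\geq K-m$, at most $m$ of them are negative. By (\ref{phim}) for $M'$,
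\[
\pr(N^+\geq K-m)\leq C(2m+1)/M'\leq C(Mq/n)\,\pr(U\geq K-m)\qquad(m=0,\ldots,K).
\]
Nonnegative combinations of these inequalities give (\ref{convex}). Replacing $S$ by $-S$ treats $N^-$. \hfill$\Box$

\pf{Proof of Corollary \ref{c1}} Let $N_j^+$ and $N_j^-$ count the positive and negative estimates for predictor $j$. Take $\varphi(i)=1/(M-i)$, which is increasing and convex with $E\varphi(U)=H_M/M$. If $j\in\widehat{\mathcal Q}(\widehat\alpha)$, then
\[
\frac1{|\widehat{\mathcal Q}(\widehat\alpha)|}\leq\frac{\delta M}{2pH_M}\varphi(\widehat\alpha)\leq\frac{\delta M}{2pH_M}\{\varphi(N_j^+)+\varphi(N_j^-)\}.
\]
For an irrelevant $j$, condition on the response and the other predictors. Then Theorem \ref{t1} applies with $\vt=0$ and $q=p$, so the right side has expectation at most $(\delta/p)(1+CMp/n)$. Sum over the irrelevant $j$. \hfill$\Box$

\medskip
Theorem \ref{t2} requires the following approximation of the rank scores.

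\begin{lemma}\label{l4}
Suppose Assumption \ref{a3} holds, and put $d=h\log n$ and $\tau_*=\min(\tau,1-\tau)$. Let $b$ be the vector in (\ref{kkt}) at level $\tau$, and let $b^*_i=I\{\varepsilon_i<F^{-1}(\tau)\}$. There is a universal $C_0\geq1$ such that, if $\tau_*\geq C_0d$, then
\[
\|b-b^*\|_1\leq Cn(\tau_*d)^{1/2}
\]
with probability at least $1-3n^{-6}$.
\end{lemma}

\pf{Proof} We may assume that $a^*=0$ and $F^{-1}(\tau)=0$. For a large constant $A$, put $s=A(\tau_*d)^{1/2}$ and $C_0=4A^2$. Then $Ad\leq s\leq\tau_*/2$. The numbers $t_+=F^{-1}(\tau+s)$ and $t_-=-F^{-1}(\tau-s)$ are positive and finite. Each of the sets
\[
J_+=\{i:0<\varepsilon_i\leq t_+\},\qquad J_-=\{i:-t_-\leq\varepsilon_i<0\}
\]
contains each index independently with probability $s$. We claim that, with probability at least $1-3n^{-6}$, all $u\in\mathcal L$ satisfy
\begin{equation}\label{events}
|u\T(\tau r-b^*)|\leq\frac s4\|u\|_1,\qquad\Big|\sum_{i\in J_\pm}u_i^\pm-s\sum_{i=1}^nu_i^\pm\Big|\leq\frac s4\|u\|_1,
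\end{equation}
where $u_i^+$ and $u_i^-$ are the positive and negative parts of $u_i$.

To see this, put $\ell=6\log n$. Let $w$ have independent centered components, bounded by one and with variances at most $v$. Since $\sum_j\Pi_{ij}^2\leq h$, $|\Pi_{ij}|\leq h$ and $n^{1/\ell}\leq2$, the moment form of Bernstein's inequality gives
\begin{equation}\label{bern}
\Big(E\sup_{u\in\mathcal L,\,\|u\|_1\leq1}|u\T w|^\ell\Big)^{1/\ell}\leq(E\|\Pi w\|_\infty^\ell)^{1/\ell}\leq C\{(vd)^{1/2}+d\}.
\end{equation}
For $w=\tau r-b^*$ we can take $v=\tau_*$, and the bound is at most $Cs/A$. For the other two expressions in (\ref{events}), use symmetrization and then the contraction principle for the maps $u_i\mapsto u_i^\pm$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). These bound the $L^\ell$ norm of the supremum over $\|u\|_1\leq1$ by four times the left side of (\ref{bern}), with $w_i$ equal to $I(i\in J_\pm)$ times an independent random sign. Here $v=s$, and the bound is at most $CsA^{-1/2}$. For large $A$, Markov's inequality proves the claim.

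Now let $u\in\mathcal L$ be the vector of fitted values, and recall that almost surely no $\varepsilon_i$ is zero. If $b_i>b_i^*$, then $0<\varepsilon_i\leq u_i$. If $b_i<b_i^*$, then $u_i\leq\varepsilon_i<0$. Since $u\T b=\tau u\T r$,
\begin{equation}\label{upper}
\textstyle\Lambda:=\sum_i|u_i||b_i-b_i^*|=u\T(b-b^*)=u\T(\tau r-b^*)\leq s\|u\|_1/4.
\end{equation}
Put $t=\max(t_+,t_-)$. If $i\in J_\pm$ and $u_i^\pm>t$, then $|b_i-b_i^*|=1$. Also $|J_\pm|\leq2ns$, by (\ref{events}) applied to $\pm r$. Hence
\begin{equation}\label{lower}
\textstyle\Lambda\geq\sum_{i\in J_+}(u_i^+-t)+\sum_{i\in J_-}(u_i^--t)\geq s\|u\|_1/2-4nst.
\end{equation}
Comparing (\ref{upper}) and (\ref{lower}) gives $\Lambda\leq4nst$.

Suppose that $t=t_+$; the other case is symmetric. An index $i\notin J_+$ with $b_i>b_i^*$ has $u_i\geq\varepsilon_i>t$. Therefore $\sum_i(b_i-b_i^*)^+\leq|J_+|+\Lambda/t\leq6ns$. Finally, $|r\T(b-b^*)|=|r\T(\tau r-b^*)|\leq ns/4$. It follows that $\|b-b^*\|_1\leq13ns$. \hfill$\Box$

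\pf{Proof of Theorem \ref{t2}} Constants may now depend on $\kappa$. Put $n_k=nk_*/M$. For small $c$, Lemma \ref{l4} applies at every level, $M\leq n$, and $n_k\geq nd\geq\log n$. Each probabilistic bound below fails with probability at most $Cn^{-6}$ for a given $k$.

Let $b_k^0$ indicate the $m_k=\lfloor n\tau_k\rfloor$ smallest errors. The sets indicated by $b_k^0$ and $b_k^*$ are nested, so $\|b_k^0-b_k^*\|_1\leq1+|r\T(b_k-b_k^*)|$. Lemma \ref{l4} gives
\[
\|b_k-b_k^0\|_2^2\leq\|b_k-b_k^0\|_1\leq C(n_knd)^{1/2}.
\]
Let $P_j$ be the sum of the $Z_i$ that belong to the $j$ smallest errors, and let $v_j$ be the sum of their variances. The total $v_n\geq n$ is not random. Conditionally on $\varepsilon$, the sub-Gaussian tail bound yields
\begin{equation}\label{e1}
|S_k-(\tau_kP_n-P_{m_k})|=|Z\T(b_k^0-b_k)|\leq C(n_knd)^{1/4}(\log n)^{1/2}.
\end{equation}

We next use the strong approximation of Sakhanenko (1984). If independent centered variables $\xi_i$ satisfy $\lambda E(|\xi_i|^3e^{\lambda|\xi_i|})\leq E\xi_i^2$ for some $\lambda>0$, they can be coupled with independent centered normal variables $\xi_i'$ of the same variances so that
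\[
\textstyle E\exp\{c\lambda\max_j|\sum_{i\leq j}(\xi_i-\xi_i')|\}\leq1+\lambda(\sum_iE\xi_i^2)^{1/2}.
\]
Assumption \ref{a4} gives the condition with $\lambda$ depending only on $\kappa$. Conditionally on $\varepsilon$, and on an enlarged probability space, there is therefore a standard Brownian motion $\mathbb W$ with
\begin{equation}\label{e2}
\textstyle\max_j|P_j-\mathbb W(v_j)|\leq C\log n.
\end{equation}
The order of the errors is a uniform random permutation. Apply Hoeffding's inequality for sampling without replacement to the first $m_k$ or the last $n-m_k$ variances, whichever are fewer. It gives $|v_{m_k}-\tau_kv_n|\leq C(n_k\log n)^{1/2}$, and hence
\begin{equation}\label{e3}
|\mathbb W(v_{m_k})-\mathbb W(\tau_kv_n)|\leq C(n_k\log n)^{1/4}(\log n)^{1/2}.
\end{equation}

The variables $B_k=(M/v_n)^{1/2}\{\tau_k\mathbb W(v_n)-\mathbb W(\tau_kv_n)\}$ have the law $N(0,\Gamma)$. The bounds (\ref{e2}) and (\ref{e3}) are at most a constant times the bound (\ref{e1}), and $n_k\leq2ng_k^4/M$. Thus, with probability at least $1-Cn^{-5}$,
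\[
|(M/v_n)^{1/2}S_k-B_k|\leq C\Delta g_k\qquad(k=1,\ldots,K).
\]
Lemma \ref{l1} gives $\#\{k:S_k>0\}\leq N^+\leq\#\{k:S_k\geq0\}$. Consequently
\[
\pi_{K-\alpha}(-C\Delta)-Cn^{-5}\leq\pr(N^+\geq\alpha)\leq\pi_{K-\alpha}(C\Delta)+Cn^{-5}.
\]
We have $\pi_{K-\alpha}(0)=1-\alpha/M\geq1/n$ and $\Delta\geq n^{-1/4}$, so Lemma \ref{l2} proves the assertion for $N^+$. The same argument with $-S$ and $-B$ treats $N^-$. The event in (\ref{interval}) is the disjoint union of $\{N^+\geq M-m\}$ and $\{N^-\geq M-m\}$, which gives the last assertion. \hfill$\Box$

\pf{Proof of Proposition \ref{p1}} Lemma \ref{l4} and Chebyshev's inequality given $\varepsilon$ show that
\[
\textstyle n^{-1/2}S_k=n^{-1/2}\sum_iZ_i\{\tau_k-I(\varepsilon_i<\beta_k)\}+o_p(1).
\]
These variables converge jointly to $\mathbb B(\tau_k)$, $k=1,\ldots,K$. Comparing the estimates with $\vt-y/(\sigma n^{1/2})$ instead of $\vt$ amounts to computing $S_k$ from the errors $\varepsilon_i+yn^{-1/2}Z_i$. A finite Fisher information $\mathcal I$ implies local asymptotic normality of this shift, with log likelihood ratio
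\[
\textstyle-yn^{-1/2}\sum_iZ_i(f'/f)(\varepsilon_i)-y^2\mathcal I/2+o_p(1);
\]
see van der Vaart (1998, Chapters 6 and 7). Its limiting covariance with $n^{-1/2}S_k$ is $yf(\beta_k)$. By Le Cam's third lemma, the shifted scores converge jointly to $\mathbb B(\tau_k)+yf(\beta_k)$. The shifted errors are again independent and continuous, so Lemma \ref{l1}(iii) gives the first claim. Letting $y\to\pm\infty$ gives the second. \hfill$\Box$

\pf{Proof of Theorem \ref{t3}} Let $R_i$ be the rank of $\varepsilon_i$ within its group. The reduced fit at level $\tau$ consists of the sample quantiles of the groups, and the vector in (\ref{kkt}) is
\[
b_i(\tau)=\min\{1,(n_0\tau-R_i+1)_+\}.
\]
Put $\xi_l=\sum_{i:R_i=l}Z_i$ for $l=1,\ldots,n_0$. The ranks are independent uniform permutations, independent of $Z$, so the $\xi_l$ are exchangeable. The function $S(\tau)=Z\T\{\tau r-b(\tau)\}$ is linear between the points $l/n_0$, where it takes the values
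\[
\textstyle T_l=\sum_{j\leq l}(\bar\xi-\xi_j),\qquad\bar\xi=n_0^{-1}\sum_{j=1}^{n_0}\xi_j,\qquad T_0=T_{n_0}=0.
\]
Given the ranks, the differences among $T_0,\ldots,T_{n_0-1}$ are nontrivial linear combinations of independent continuous variables. These values are therefore almost surely distinct.

If $M$ divides $n_0$, then $S_k=T_{kn_0/M}$ are partial sums of $M$ exchangeable variables with total zero. The cycle lemma and Lemma \ref{l1}(iii) give (i). By the cycle lemma with $n_0$ in place of $M$, the event that $T_1,\ldots,T_{n_0-1}$ are all positive has probability $1/n_0=q/n$. On this event $S(\tau)>0$ throughout $(0,1)$, so $N^+=K$. If $n_0$ divides $M$, every $l/n_0$ with $0<l<n_0$ is one of the levels, and the event is also necessary for $N^+=K$. This proves (ii). \hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 236--251.

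Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213, 4--29.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Bradic, J. and Kolar, M. (2017). Uniform inference for high-dimensional quantile regression: linear functionals and regression rank scores. arXiv:1702.06209.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Statist. Soc.} B 80, 551--577.

Chang, J., Jiang, Y., Yang, L. and Zhou, W.-X. (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Chung, K. L. and Feller, W. (1949). On fluctuations in coin-tossing. \emph{Proc. Nat. Acad. Sci.} 35, 605--608.

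Dai, G., M\"uller, U. U. and Carroll, R. J. (2020). Penalized regression with multiple loss functions and selection by vote. arXiv:2006.16361.

del Barrio, E., Cuesta-Albertos, J. A. and Matr\'an, C. (2022). The complex behaviour of Galton rank-order statistic. \emph{Bernoulli} 28; arXiv:2102.02572.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Gutenbrunner, C., Jure\v ckov\'a, J., Koenker, R. and Portnoy, S. (1993). Tests of linear hypotheses based on regression rank scores. \emph{J. Nonparametr. Statist.} 2, 307--331.

Hartigan, J. A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1303--1317.

Hodges, J. L. (1955). Galton's rank-order test. \emph{Biometrika} 42, 261--262.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Statist. Soc.} B 86, 586--622.

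Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R. Statist. Soc.} B 72, 417--473.

Meng, X.-L. (1994). Posterior predictive $p$-values. \emph{Ann. Statist.} 22, 1142--1160.

M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. \emph{Ann. Inst. Statist. Math.} 53, 567--575.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. (Novosibirsk)} 3, 4--49.

Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. \emph{Math. Scand.} 1, 263--285.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

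\endgroup
\end{document}
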